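# The Computational Cost of Model Extraction under Top-$K$ Censored API Access

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model of low logit rank can be copied in polynomial time from an API that returns full logit vectors. We ask what happens when an attacker who chooses prefixes adaptively receives only the top $K$ log-probabilities and a sampled token. Let $d$ be the logit rank, $\alpha$ the logit range and $V$ the vocabulary size. Assuming subexponentially secure pseudorandom functions in $\mathsf{NC}^1$, worst-case extraction takes time $(1+\alpha/d)^{\Omega(d)}$ for every $K\le V-2$. The bound also covers extraction of a single capability, and for $K\ge3$ it holds although every per-position identified set has exponentially small diameter. Polynomial security already gives a negative answer to an open problem of Golowich, Liu and Shetty. We give an attack that uses samples alone and matches the bound, up to a constant in the exponent, whenever $\alpha=O(d)$, $\alpha\ge d^{1+\Omega(1)}$ or $V=O(1)$. If the sampler is also truncated to the top $K$ tokens, extraction takes time $e^{\Omega(d)}$ even at logarithmic logit range.

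## 1 Introduction

Providers of language models usually report a few leading log-probabilities and withhold the rest, partly to make their models harder to copy. Does this work against an attacker who adapts its queries, generates text and exploits the structure of the model?

Two lines of work frame the question. Golowich, Liu and Shetty [12, 13] observed that modern language models have approximately low *logit rank*, and proved that such models can be extracted in polynomial time from full logits. They asked whether conditional samples suffice [13, Problem 6.2]. Nie et al. [20] computed the total-variation diameter $U_K$ of the set of next-token distributions compatible with one top-$K$ response. They left adaptive composition open, and named low-rank structure, query-and-append access and generation as possible ways around their bound.

**This paper.** We give the attacker all three and study extraction of the whole sequence distribution. The governing quantity turns out to be
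$$D=d\log(1+\alpha/d),$$
where $d$ is the logit rank and $\alpha$ bounds the gap between any two logits at one prefix.

**Contributions.**

1. **Censoring can make extraction intractable** (§3). Under a standard cryptographic assumption, extraction needs time $e^{\Omega(D)}$ even if only the two least likely tokens are withheld. Faster attackers obtain a model at total-variation distance nearly 1 from the teacher, with chance accuracy on a task the teacher solves. The case $K=0$ answers Problem 6.2 of [13] in the negative.

2. **A matching attack** (§4). We extract every low-logit-rank model from samples alone. The running time is polynomial in $\alpha$ for each fixed rank, whereas the earlier guarantee was exponential in $\alpha$. In the three regimes listed in the abstract, the cost of extraction is $e^{\Theta(D)}$.

3. **A provable hierarchy of access modes** (§5). For $\alpha\le d$, extraction is polynomial from full logits. It costs $e^{\Theta(\alpha)}$ from top-$K$ scores with unrestricted sampling, and $e^{\Omega(d)}$ when sampling is truncated too.

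The protection that censoring offers against these attackers is computational, and $U_K$ does not measure it. Our hard teachers have $U_K$ near 0, while some classes with $U_K$ near 1 are extracted in polynomial time.

## 2 Related Work

**Model extraction attacks.** Carlini et al. [7] and Finlayson et al. [9] recover information about the output layer from API responses. Finlayson et al. [10] show that fitting an output matrix exactly to given token rankings is $\exists\mathbb R$-hard. That is a worst-case statement about fitting parameters. Our lower bound is average-case, allows adaptive queries and applies to approximate students of any architecture.

**Theoretical model extraction.** Models whose *probability* matrices have low rank, including hidden Markov models, can be learned from conditional samples [17, 18]. Bhattamishra et al. [6] learn the truncated support of a model when it is described by a small automaton. For low *logit* rank, the algorithm of [13] needs full logits, and simulating these by sampling costs time exponential in their magnitude [13, Remark 5.8]. Learning from independent samples is hard because of noisy parity [12], but those instances are easy with chosen prefixes. We know of no earlier superpolynomial lower bound for this class with chosen prefixes.

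**Provable defenses.** The bounds of [20] concern one position, or a non-adaptive product of positions. Ghazi, Manurangsi and Steinke [11] show that accurate servers can resist distillation only computationally, and give a noisy, stateful defense in the random-oracle model. Our server is stateless, leaves the teacher's distribution unchanged in Theorem 3, and needs no random oracle.

**Techniques.** The lower bound uses Barrington's theorem [4] and the device of repeating an input so that an automaton can evaluate a formula [16, 21]. It also borrows pseudorandom labels that defeat generators [15], the rejection of malformed queries [2], and fingerprinting by rotations [1]. The new step is to generate and check the repetitions with low-rank logits, so that censoring itself performs the rejection. The attack builds on the linear program and counterexample loop of [13], on automata learning [5] and on barycentric spanners [3]. Bounding approximate rank by piecewise Taylor expansion appears in [22]. The new step there is to learn an analytic transform of the probabilities, which can be estimated even when the logits cannot.

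## 3 Hardness of Extraction under Top-$K$ Censoring

### 3.1 Adaptive Observation Model

Logarithms are natural unless a base is shown. A *teacher* over a vocabulary $\Sigma$ of size $V$ assigns logits $z(h)\in\mathbb R^\Sigma$ to every prefix $h$ of length less than $T$. The conditionals $p(\cdot\mid h)=\operatorname{softmax}z(h)$ define a law $P$ on $\Sigma^T$.

**Definition 1 (Low logit rank).** For $d,\alpha\ge1$, the class $\mathcal L(d,\alpha,V,T)$ consists of the teachers with two properties.

- For each $s<T$, the matrix with rows $h\in\Sigma^s$, columns $(f,u)$ with $|hf|<T$ and $u\in\Sigma$, and entries $z_u(hf)$ has rank at most $d$.
- For each $h$, $\max_u z_u(h)-\min_u z_u(h)\le\alpha$.

The first property is the per-length rank condition of [12, 13]. Mean-centering the logits does not raise the rank and bounds the entries by $\alpha$. A barycentric spanner then factors each matrix into vectors of norm at most $\alpha\sqrt d$, so these teachers also have bounded factorizations as required in [13].

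**Access model.** On any prefix $h$, the *top-$K$ API* returns:

1. the $K$ most probable tokens, with ties broken in a fixed order;
2. their normalized log-probabilities, rounded randomly and without bias to as many bits as the attacker requests;
3. a fresh sample from the full distribution $p(\cdot\mid h)$.

This gives at least as much as the relative-score and normalized access modes of [20]. The case $K=0$ is conditional sampling, and $K\ge V-1$ determines all logit differences.

An *extractor* queries the API adaptively and outputs a circuit, without API access, that samples a law $\hat P$ on $\Sigma^T$. Its running time counts every bit it reads or writes.

As in [20], let $\tau$ be the $K$-th largest logit at a prefix and $Z_A$ the sum of $e^{z_u}$ over the top $K$ tokens. The diameter of the identified set is
$$U_K=\frac{(V-K)e^\tau}{Z_A+(V-K)e^\tau}.$$

**Cryptographic assumption.** We fix keyed functions $F_\kappa:\{0,1\}^\lambda\to\{0,1\}$, each computed by a fan-in-two circuit of depth $O(\log\lambda)$. For $W\le2^\lambda$, call the family *$W$-secure* if no oracle circuit of size $W$ distinguishes $F_\kappa$, with $\kappa$ random, from a uniformly random function with advantage above $1/W$.

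The *polynomial assumption* is that some family is $\lambda^a$-secure for every constant $a$ and all large $\lambda$. The *subexponential assumption* is that some family is $2^{\lambda^a}$-secure for a constant $a>0$ and all large $\lambda$. Each follows from the corresponding non-uniform hardness of decisional Diffie–Hellman or of factoring Blum integers [19].

### 3.2 The Hard Teachers

The teacher writes a random string $x$, copies it many times and then writes $F(x)$. The copies let a small state compute $F$. An attacker could probe that computation by supplying unequal copies. On such prompts, the teacher moves both answer tokens to the bottom of the ranking.

Fix positive integers $k,\ell,\beta$, and put $n=k\ell$ and $q=2^\ell$. Read $x\in\{0,1\}^n$ as a vector $a(x)\in\{0,\dots,q-1\}^k$, with most significant digits first.

Let $F:\{0,1\}^n\to\{0,1\}$ have a width-5 branching program of length $m\ge2$. This means that instruction $i$ reads one fixed input position and updates a state in $\{1,\dots,5\}$, and the output is a function of the last state. Barrington's theorem [4] provides such a program, of length at most $4^\Delta$, for every fan-in-two circuit of depth $\Delta$.

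Fix $\omega_1,\dots,\omega_{8k}\in\{0,1\}^k$ such that every nonzero vector in $\{0,1\}^k$ has odd inner product with at least $2k$ of them. By Hoeffding's inequality, a random choice fails with probability at most $2^ke^{-k}<1$.

Let $V\ge3$ and name three tokens $0,1,\bot$. Wherever a bit is expected, any token other than $1$ is read as $0$. A *segment* consists of $m$ blocks $x^1,\dots,x^m$ of $n$ bits, followed by one answer token. Call $w=(x^1,\dots,x^m)$ *consistent* if its blocks are equal.

Let $b(w)$ be the output of the program when instruction $i$ reads from $x^i$. Thus $b(w)=F(x^1)$ for consistent $w$. Define the penalty
$$\Gamma(w)=1-\frac1{8k}\sum_{j=1}^{8k}\ \prod_{i=2}^m\cos^2\!\Big(\frac\pi q\big\langle\omega_j,\ a(x^i)-a(x^{i-1})\big\rangle\Big)\in[0,1].$$

The teacher writes $n$ segments and then pads to length $T\ge n(mn+1)$. Its logits depend only on the position and the current segment.

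- **First block.** Set $z_0=z_1=\beta$ and all other logits to $0$.
- **Later blocks.** At digit $j$ of the $r$-th integer, let $a'$ be the value contributed by the digits of that integer already written in this block. Put $\theta=2\big(a_r(x^1)-a'-2^{\ell-j}\big)+1$. Set $z_1=\beta\theta$, $z_0=-\beta\theta$ and all other logits to $0$.
- **Answer.** Set
$$z_u=\beta\,\mathbf 1[b(w)=u]-3\beta q^2\,\Gamma(w)\quad(u\in\{0,1\}),\qquad z_\bot=0,\tag{1}$$
and all other logits to $-\beta$.
- **Padding.** Set $z_0=\beta$ and all other logits to $0$.

In the *ideal law* $P^\circ$, each segment consists of $m$ copies of an independent uniform $x$ followed by $F(x)$, and the padding is all zeros.

**Lemma 2 (Properties of the construction).**

1. The teacher lies in $\mathcal L(80k,\,4\beta q^2,\,V,\,T)$.
2. $\mathrm{TV}(P,P^\circ)\le VTe^{-\beta}$. For $K\ge3$, $U_K\le Ve^{-\beta}$ at every prefix.
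3. For $K\le V-2$, each API response can be simulated within total variation $e^{-2\beta}+e^{-2n}$ using at most one query to $F$, without knowing the program. The time is polynomial in $V$, $T$, $\log\beta$ and the requested precision. If the API samples only from the renormalized top $K$ tokens, the error is at most $e^{-2n}$.

*Proof sketch (full proof in Appendix A.1).* At any cut of the sequence, at most two factors of each product in $\Gamma$ involve both sides. The rank is therefore independent of $m$. On an inconsistent prompt, tokens $0$ and $1$ rank last, and changing $b(w)$ only swaps their logits. Neither the reported tokens nor the normalizer depends on the program. ∎

### 3.3 The Lower Bound

**Theorem 3 (Cost of extraction).** There are constants $c,C>0$, depending only on the depth constant of the family, with the following property. Suppose the family is $W$-secure and
$$V\ge3,\qquad d\ge80,\qquad T\ge\lambda^C,\qquad C\log(VT)\le D\le c\log W.$$
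Then there are teachers $P_\kappa\in\mathcal L(d,\alpha,V,T)$ such that the following hold for every $0\le K\le V-2$.

1. **Distribution.** Every extractor running in time $e^{cD}$ has $\mathbb E\,\mathrm{TV}(P_\kappa,\hat P)\ge1-e^{-cD}$.
2. **Capability.** On a binary task with a public prompt distribution, $P_\kappa$ has accuracy at least $1-e^{-cD}$. Any predictor circuit built from the API in time $e^{cD}$ has expected accuracy at most $\frac12+e^{-cD}$.
3. **Ambiguity.** If $K\ge3$, then $U_K\le e^{-cD}$ at every prefix.

Expectations are over the key and the interaction.

*Proof sketch (full proof in Appendix A.2).* We choose $k$ and $\ell$ so that $n=\Theta(D)$, and set $\beta=n$. By Lemma 2, the API reveals no more than black-box access to $F_\kappa$. A successful student predicts $F_\kappa$ at unqueried points, which distinguishes it from a random function. ∎

**Corollary 4 (No polynomial-time extraction).** Make the polynomial assumption. Let $d\ge80$, $3\le V\le T^{O(1)}$, $K\le V-2$ and $D=\omega(\log T)$. Then no $\mathrm{poly}(T)$-time extractor achieves expected error $0.99$ on all of $\mathcal L(d,\alpha,V,T)$. In particular, low-logit-rank models cannot be learned from conditional samples in time $\mathrm{poly}(d,\alpha,V,T,1/\varepsilon)$.

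*Proof.* Suppose the time is at most $T^a$, and take $\lambda=\lfloor T^{1/C}\rfloor$. Decrease $\alpha$, which only shrinks the class, until $D=a'\log T$. Here $a'$ is a constant with $ca'\ge a$ and $a'\log T\ge C\log(VT)$. Theorem 3 applies with $W=T^{a'/c}=\mathrm{poly}(\lambda)$. For the last claim take $V=3$, $K=0$ and $d=\alpha=T$. ∎

### 3.4 Truncated Samplers

Since $D\le\alpha$, Theorem 3 needs a large logit range. Otherwise, repeated sampling exposes the censored tokens. An API that never samples those tokens needs only a logarithmic range.

**Theorem 5 (Truncated sampling).** Let the API sample only from the renormalized top $K$ tokens, or not at all, where $1\le K\le V-2$. With $c,C,W$ as in Theorem 3, suppose
$$T\ge\lambda^C,\qquad \alpha\ge64\log(VT),\qquad C\log(VT)\le d\le c\log W.$$
Then there are teachers $P_\kappa\in\mathcal L(d,\alpha,V,T)$ on which every extractor running in time $e^{cd}$ has $\mathbb E\,\mathrm{TV}(P_\kappa,\hat P)\ge1-1/T$. If $K\ge3$, they satisfy $U_K\le T^{-3}$ at every prefix.

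This covers query-and-append access to top-$K$ scores. The proof is also in Appendix A.2.

## 4 A Matching Attack

### 4.1 Extraction from Samples

Put
$$\rho=\max\{1,\ d/\sqrt V\},\qquad D^+=\min\{\alpha,\ d\log(2+\alpha/\rho)\}.$$

**Theorem 6 (Extraction algorithm).** For every $K\ge0$ and $\varepsilon\in(0,1)$, there is an extractor with $\mathbb E\,\mathrm{TV}(P,\hat P)\le\varepsilon$ for all $P\in\mathcal L(d,\alpha,V,T)$ that runs in time
$$e^{O(D^+)}\,\mathrm{poly}(d,V,T,1/\varepsilon).$$
For $K\ge V-1$, time $\mathrm{poly}(d,\alpha,V,T,1/\varepsilon)$ suffices.

The full-logit case and the bound exponential in $\alpha$ are essentially due to [13]. We rederive them to keep the proof self-contained. The bound with exponent $d\log(2+\alpha/\rho)$ is new. It rests on two lemmas.

Say that $g:\Sigma^m\to\mathbb R$ has *$\eta$-rank at most $R$* if, for every $s$, the matrix $(g(hf))_{h\in\Sigma^s,\,f\in\Sigma^{m-s}}$ is entrywise within $\eta$ of a matrix of rank at most $R$.

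**Lemma 7 (Robust learner).** Let $m,R\ge1$ be integers and $\gamma,\delta\in(0,1)$. Let $g:\Sigma^m\to[-1,1]$ have $L$-bit rational values and $\eta$-rank at most $R$, where
$$\eta\le\Big(\frac{\gamma}{16mVR^2}\Big)^2.\tag{2}$$
Given queries to $g$ and samples from any law $\mu$ on $\Sigma^m$, one can construct a circuit $\hat g$ with
$$\Pr\big[|\hat g(w)-g(w)|>\gamma\big]\le\delta$$
in time $\mathrm{poly}(R,m,V,L,1/\delta,\log(1/\gamma))$. The probability is over the algorithm and an independent $w\sim\mu$.

Logits have low rank but are expensive to estimate from samples. We apply the learner to a rescaled probability vector instead. Let $\sigma=0$ if $\rho=1$, and $\sigma=\sqrt d$ otherwise. For $\xi\sim N(0,I_V)$ define
$$S(p)=\mathbb E\Big[\Big(\sum_v p_ve^{\sigma\xi_v}\Big)^{-1}\Big],\qquad G(p)=e^{-\sigma^2/2}S(p)\,p.$$
Normalizing $G(p)$ returns $p$. The Gaussian average makes $G$ smoother as a function of the logits.

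**Lemma 8 (Observable low-rank features).** Let $A=\lceil(2+128\alpha/\rho)^d\rceil$.

1. For all probability vectors $p,p'$ and tokens $u$,
$$e^{-\sigma^2}\le\|G(p)\|_1\le1,\qquad |G_u(p)-G_u(p')|\le2e^{2\sigma^2}\|p-p'\|_1.$$
2. Take any teacher in $\mathcal L(d,\alpha,V,T)$, any $m<T$, any token $u$ and any integer $t\ge1$. The function $h\mapsto G_u(p(\cdot\mid h))$ on $\Sigma^m$ has $(2A\,32^{-t})$-rank at most $A2^t$.

*Proof sketch for Theorem 6 (full proofs in Appendices A.3–A.5).* Condition (2) requires the error to be small compared with $R^{-4}$. In Lemma 8, the error falls as $32^{-t}$ while $R^4$ grows as $16^t$. So (2) holds once $2^t$ is a sufficiently large polynomial in $A,V,T,1/\varepsilon$. We learn every coordinate of $G$ at every position, and then normalize. ∎

### 4.2 Tightness

**Corollary 9 (Optimal exponent).** Under the subexponential assumption there are constants $c',C'>0$ with the following property. Let $V\ge3$, $d\ge80$, $0\le K\le V-2$ and $C'\log(dVT)\le D\le T^{c'}$. The optimal time for extracting $\mathcal L(d,\alpha,V,T)$ to a fixed error $\varepsilon\in(0,1)$ is
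$$(1+\alpha/d)^{\Theta(d)}$$
if $\alpha=O(d)$, if $\alpha\ge d^{1+\Omega(1)}$, or if $V=O(1)$. In all cases it lies between $e^{\Omega(D)}$ and $e^{O(D\log\min\{d,V\})}$.

*Proof.* The lower bound is Theorem 3 with $\lambda=\lfloor T^{1/C}\rfloor$. For the upper bound, if $\alpha=O(d)$ then $D^+\le\alpha=O(D)$. If $\alpha\ge d$, then $\alpha/\rho=(\alpha/d)\min\{d,\sqrt V\}$, and so
$$D^+\le D+d\log\big(2\min\{d,\sqrt V\}\big).$$
Here $D\ge d\log2$, and $D=\Omega(d\log d)$ when $\alpha\ge d^{1+\Omega(1)}$. Theorem 6 gives all the remaining claims. ∎

## 5 The Extraction Hierarchy

### 5.1 Access Modes

Table 1 collects the results for logit range at most the rank.

**Table 1.** Worst-case extraction time under the subexponential assumption, for $C\log(dVT)\le\alpha\le d\le T^{c}$ and suitable constants $c,C$.

| Access | Time | Source |
|---|---|---|
| Full logits, or top $V-1$ | polynomial | [13]; Theorem 6 |
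| Top $K\le V-2$, unrestricted sampling | $e^{\Theta(\alpha)}$ | Corollary 9 |
| Sampling only | $e^{\Theta(\alpha)}$ | Corollary 9 |
| Top $K\le V-2$, truncated or no sampling | $e^{\Omega(d)}$ | Theorem 5 |

A computational assumption is needed for Theorem 3, because polynomially many responses contain enough information.

**Proposition 10 (Few queries suffice).** With unbounded computation, $\mathrm{poly}(d,\alpha,V,T,1/\varepsilon)$ samples from $P$ suffice for expected error $\varepsilon$ on $\mathcal L(d,\alpha,V,T)$.

*Proof.* By Theorem 6 with $K=V$, every teacher is within $\varepsilon/6$ of a sampler described by $L=\mathrm{poly}(d,\alpha,V,T,1/\varepsilon)$ bits. Given $N$ samples and at most $2^L$ candidates, the minimum-distance estimator has expected error at most three times that of the best candidate, plus $O(\sqrt{L/N})$ [8]. Take $N=O(L/\varepsilon^2)$. ∎

The same estimator is used for finite model classes in [11].

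### 5.2 Interpretation

**Per-position ambiguity does not measure protection.** If $\alpha=1$, then $Z_A\le Ke^{\tau+1}$ and
$$U_K\ge\frac{V-K}{V-K+eK}.$$
At the values $V=151{,}936$ and $K=20$ used in [20], this exceeds $0.999$. Yet Theorem 6 extracts every such teacher in polynomial time. Conversely, the teachers of Theorem 3 have exponentially small $U_K$ and resist extraction.

**Generation does not always defeat censoring.** In the experiments of [20], generation recovers almost all of the teacher's private capability. Theorem 3 shows that low logit rank cannot guarantee this. Against a base model at chance accuracy, the expected fraction of private capability recovered is $e^{-\Omega(D)}$.

**The sampler matters more than $K$.** In the regimes of Corollary 9, moving $K$ between $0$ and $V-2$ changes the worst-case exponent by at most a constant factor. Truncating the sampler raises it from order $\alpha$ to at least order $d$ in the setting of Table 1.

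## 6 Conclusion

Withholding two log-probabilities can turn polynomial-time extraction into a cryptographically hard problem, even against adaptive attackers who can generate text. For low-logit-rank models the worst-case cost is $(1+\alpha/d)^{\Theta(d)}$ in the regimes of Corollary 9, and an attack that uses only samples attains it.

**Limitations.** The hard teachers are constructed, so we do not show that any given trained model is protected. The API has no logit-bias control, which can expose censored tokens [7]. The attack is stated for exact logit rank, while the lower bounds also apply to the larger approximate classes. When $V$ is unbounded and $\alpha/d$ is unbounded but $d^{o(1)}$, our two exponents may differ by a factor of up to $O(\log\min\{d,V\})$.

## A Full Proofs

### A.1 Proof of Lemma 2

**The penalty.** If $w$ is consistent, then $\Gamma(w)=0$. Otherwise some difference $\Delta=a(x^i)-a(x^{i-1})$ is nonzero. Its entries have absolute value below $2^\ell$, so $\Delta=2^v\Delta'$ with $v<\ell$ and $\Delta'$ an integer vector that is nonzero modulo 2.

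For at least $2k$ indices $j$, the inner product $\langle\omega_j,\Delta'\rangle$ is odd, and hence $\langle\omega_j,\Delta\rangle\not\equiv0\pmod q$. For each such $j$, the product in $\Gamma$ is at most $1-\sin^2(\pi/q)\le1-4/q^2$. Therefore
$$w\text{ inconsistent}\ \Longrightarrow\ \Gamma(w)\ge q^{-2}\ \text{ and }\ z_0,z_1\le-2\beta\ \text{ in (1)}.\tag{3}$$

**Part 1: range.** At copying positions $|\theta|<2q$, so the range is at most $4\beta q$. At answer positions all logits lie in $[-3\beta q^2,\beta]$. Elsewhere the range is $\beta$.

**Part 1: rank.** Fix $s$, and consider the segment containing position $s+1$. Logits in later segments or in the padding do not depend on $h\in\Sigma^s$. We claim that every function $h\mapsto z_u(hf)$ lies in the span of:

- the constant function;
- the contributions of $h$ to $a_1(x^1),\dots,a_k(x^1)$;
- the contribution of $h$ to the integer being written at the cut;
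- the five indicators of the program state after all instructions whose input bit lies in $h$;
- nine further functions for each $j\le8k$.

The first three items span the copying logits, because $\theta$ is affine in those contributions. For fixed $f$, the value $b(w)$ is determined by the program state, so the fourth item spans $\mathbf 1[b(w)=u]$.

Now consider the $j$-th product in $\Gamma$. Each factor involves two adjacent blocks, so at most two factors involve both $h$ and $f$. Such a factor has the form $\cos^2(\phi(h)+\psi(f))$. As a function of $h$, it lies in the span of $1$, $\cos2\phi(h)$ and $\sin2\phi(h)$. The other factors multiply to one fixed function of $h$ times a function of $f$. Nine functions therefore suffice.

The rank is at most $1+k+1+5+72k\le80k$.

**Part 2.** Suppose the earlier digits of an integer were copied correctly. The next digit of $a_r(x^1)$ is then $1$ exactly when $a_r(x^1)-a'\ge2^{\ell-j}$, that is, when $\theta>0$. Since $\theta$ is odd, the correct token leads all others by at least $\beta$. The same holds for the answer to a consistent prompt and for padding. In the first block, tokens $0$ and $1$ are tied and lead all others by $\beta$.

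Along any ideal trajectory, each conditional of $P$ is thus within $Ve^{-\beta}$ of the ideal conditional. Coupling step by step gives $\mathrm{TV}(P,P^\circ)\le VTe^{-\beta}$.

At every prefix, at most two logits exceed $\max_uz_u-\beta$. This follows from the definitions, the oddness of $\theta$ and (3). For $K\ge3$ we get $U_K\le Ve^\tau/Z_A\le Ve^{-\beta}$.

**Part 3.** Away from answer positions, the logits do not depend on the program. At a consistent answer position, the single value $F(x^1)$ determines them.

At an inconsistent answer position, the simulator uses (1) with $b(w)$ replaced by $0$. By (3), tokens $0$ and $1$ are strictly below all others, so neither is in the top $K$. The partition function is
$$1+(V-3)e^{-\beta}+(1+e^\beta)\,e^{-3\beta q^2\Gamma(w)},$$
which does not depend on $b(w)$. Hence the reported tokens, their exact log-probabilities and the renormalized top-$K$ law are all correct.

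The simulated full law differs from the true one by at most a swap of the probabilities of $0$ and $1$. Both are at most $e^{-2\beta}$, so the total-variation error is at most $e^{-2\beta}$.

Finally, all reported tokens have integer logits, so the ranking can be computed exactly. Computing with polynomially many extra bits implements the sampling and random rounding within a further $e^{-2n}$. ∎

### A.2 Proof of Theorems 3 and 5

**Parameters for Theorem 3.** Since $\alpha\ge D\ge C\log(VT)$, we may assume $\alpha\ge32$. Set
$$k=\lfloor\min\{d/80,\ \alpha/32\}\rfloor,\qquad \ell=\lfloor\log_8(\alpha/4k)\rfloor,\qquad \beta=n=k\ell.$$
Then $k,\ell\ge1$ and $80k\le d$. Also $4\beta q^2=4k\ell4^\ell\le4k8^\ell\le\alpha$.

We claim that $D/700\le n\le D$. The function $x\mapsto x\log(1+\alpha/x)$ is increasing, so $n\le k\log(1+\alpha/k)\le D$. If $\alpha/32\le d/80$, then $n\ge k\ge\alpha/64\ge D/64$. Otherwise $k\ge d/160$ and
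$$\frac{\alpha}{4k}\ge\max\{8,\ 20\alpha/d\}\ge1+\frac\alpha d.$$
In that case $n\ge D/(320\log8)\ge D/700$.

**Parameters for Theorem 5.** Set $\ell=1$, $n=k=\lfloor d/80\rfloor$ and $\beta=\lceil3\log(VT)\rceil$. Then $4\beta q^2=16\beta\le64\log(VT)\le\alpha$, and $d/160\le n\le d$.

**Common setup.** Let $Q$ be the extractor's time bound. Taking $c$ small and $C$ large ensures, in both cases, that $n$ exceeds any prescribed constant and that
$$Q\le2^{n/4},\qquad VT\le2^{n/4},\qquad n\le c\log W\le\lambda.\tag{4}$$

Restrict $F_\kappa$ to $n$-bit inputs by padding with zeros. Barrington's theorem gives branching programs for these functions. Adding identity instructions gives them a common length $m=\mathrm{poly}(\lambda)$, and $n(mn+1)\le\lambda^C\le T$. Let $P_\kappa$ be the teacher of §3.2. By Lemma 2 it lies in $\mathcal L(d,\alpha,V,T)$. In both theorems, the simulation error is at most $e^{-n}$ per query.

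**The distinguisher.** Given an oracle $F$, run the extractor against the simulator. Let $\mathcal Q$ be the set of points at which the simulator queried $F$, so that $|\mathcal Q|\le Q$. Draw one string from the resulting sampler. Read off the first blocks $x_1,\dots,x_n$ and the answers $u_1,\dots,u_n$ of its segments. Accept if the $x_i$ are distinct, none lies in $\mathcal Q$, and $u_i=F(x_i)$ for all $i$.

With the vectors $\omega_j$ hardwired, this circuit has size $(QVT)^{O(1)}$. By (4), that is at most $W$ when $c$ is small.

If $F$ is uniformly random, its values outside $\mathcal Q$ are independent fair bits given the interaction and the sampled string. The acceptance probability is then at most $2^{-n}$.

If $F=F_\kappa$, the simulated and real interactions can be coupled to agree except with probability $Qe^{-n}$. In the real interaction, define $\mathcal Q$ as the set of points the simulator would have queried. Given that interaction, a draw from $P^\circ$ passes the test with probability at least $1-n(Q+n)2^{-n}$. Replacing $P^\circ$ by $\hat P$ loses at most $VTe^{-\beta}+\mathrm{TV}(P_\kappa,\hat P)$.

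Security therefore gives
$$\mathbb E\,\mathrm{TV}(P_\kappa,\hat P)\ \ge\ 1-VTe^{-\beta}-\Big[Qe^{-n}+\big(n(Q+n)+1\big)2^{-n}+W^{-1}\Big].$$
By (4), the bracket is at most $2^{-n/2}$ for large $n$.

In Theorem 3, $VTe^{-\beta}\le2^{-n/2}$, so the total loss is at most $e^{-cD}$. In Theorem 5, both $VTe^{-\beta}$ and $2^{-n/2}$ are at most $(VT)^{-2}$, so the total loss is at most $1/T$. The claims about $U_K$ follow from Lemma 2(2).

**Capability.** A prompt consists of $m$ copies of a uniform $x\in\{0,1\}^n$, and the correct answer is $F_\kappa(x)$. The teacher of Theorem 3 is correct with probability at least $1-Ve^{-n}$.

Consider the distinguisher that builds the predictor using the simulator, draws a fresh $x$, and accepts if the prediction equals $F(x)$. For a random function, it accepts with probability at most $\frac12+Q2^{-n}$. The expected accuracy with the real API is therefore at most
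$$\tfrac12+Q2^{-n}+Qe^{-n}+W^{-1}\le\tfrac12+e^{-cD}.\qquad∎$$

### A.3 Proof of Lemma 7

Set $B=4VR$ and $N=\lceil2Rm(mB+1)/\delta\rceil$. Maintain sets of suffixes $\mathcal F_s\subseteq\Sigma^{m-s}$ for $1\le s\le m$, initially empty. Put $\mathcal F_0=\mathcal F_{m+1}=\emptyset$.

**One round.** Draw $N$ fresh strings from $\mu$. Let $H_s$ be the set of their length-$s$ prefixes, so that $H_0$ contains only the empty string. Query and store $g$ on $H_m$, and on every $hf$ with $h\in H_s$ and $f\in\mathcal F_s\cup\Sigma\mathcal F_{s+1}$, for $0\le s\le m$.

On input $w$, the round's predictor looks for vectors $c_s\in\mathbb R^{H_s}$ with $c_0=1$, $\|c_s\|_1\le B$ and
$$\sum_{h\in H_s}c_s(h)\,g(hf)=\sum_{h\in H_{s-1}}c_{s-1}(h)\,g(hw_sf)\qquad(1\le s\le m,\ f\in\mathcal F_s).\tag{5}$$
This is a linear program in stored values. We solve it by a fixed deterministic polynomial-time method [14]. The predictor outputs $\hat g(w)=\sum_hc_m(h)g(h)$ if the program is feasible, and $0$ otherwise.

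Call $w$ a *counterexample* if the program is feasible and $|\hat g(w)-g(w)|>\gamma$. Test $N$ further samples from $\mu$. If none is a counterexample, stop and return $\hat g$.

Otherwise take a counterexample $w$, and put $y_s=\sum_hc_s(h)\,g(hw_{s+1:m})$. Then $y_0=g(w)$ and $y_m=\hat g(w)$, so $|y_s-y_{s-1}|>\gamma/m$ for some $s$. Find such an $s$ by querying $g$, add $w_{s+1:m}$ to $\mathcal F_s$, and start a new round.

**Number of rounds.** Suppose some $\mathcal F_s$ receives $2R$ suffixes $f_1,\dots,f_{2R}$, in that order. For the round that adds $f_i$, define a signed measure on $\Sigma^s$ by
$$\nu_i=\sum_{h\in H_s}c_s(h)\,\mathbf 1_h-\sum_{h\in H_{s-1}}c_{s-1}(h)\,\mathbf 1_{hw_s}.$$
It has $\|\nu_i\|_1\le2B$. Let $M_{ij}=\sum_h\nu_i(h)\,g(hf_j)$.

By (5), $M_{ij}=0$ for $j<i$. By the choice of $f_i$, $|M_{ii}|>\gamma/m$. Hence $|\det M|>(\gamma/m)^{2R}$.

On the other hand, $|M_{ij}|\le2B$, and $M$ is entrywise within $2B\eta$ of a matrix of rank at most $R$. So all singular values of $M$ are at most $2B\cdot2R=16VR^2$, and the smallest $R$ are at most $16VR^2\eta$. By (2),
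$$|\det M|\le(16VR^2)^{2R}\eta^R\le(\gamma/m)^{2R},$$
a contradiction. Thus $|\mathcal F_s|<2R$ throughout, and there are at most $2Rm$ rounds. This proves the time bound.

**Feasibility.** Condition on the suffix sets at the start of a round. The vector
$$\varphi_s(h)=\big(g(hf)\big)_{f\in\mathcal F_s\cup\Sigma\mathcal F_{s+1}}$$
has dimension at most $2R(V+1)\le B$. Consider its $N+1$ values at the length-$s$ prefixes of the round's strings and of an independent $w\sim\mu$.

Among these vectors, choose a basis of their span with maximum volume. By Cramer's rule, every remaining vector is a combination of the basis with coefficients in $[-1,1]$. So at most $B$ of the $N+1$ vectors fail to be a combination of the others with coefficient $\ell_1$-norm at most $B$.

By exchangeability and a union bound over $s$, except with probability $mB/(N+1)$ there are vectors $c_s$ with $\|c_s\|_1\le B$ and
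$$\sum_hc_s(h)\,\varphi_s(h)=\varphi_s(w_{1:s})\qquad\text{for all }s.$$
For these vectors, both sides of (5) equal $g(w_{1:s}f)$. The program is therefore feasible.

**Error probability.** Suppose the counterexamples of a round have $\mu$-mass $\pi$. The probability that the round stops and that $w$ is a counterexample is $\pi(1-\pi)^N\le1/(N+1)$. Summing both kinds of failure over all rounds gives at most $2Rm(mB+1)/(N+1)\le\delta$. ∎

### A.4 Proof of Lemma 8

**Part 1.** Jensen's inequality over $\xi$ gives $S(p)\ge e^{-\sigma^2/2}$. Jensen's inequality over $v\sim p$ gives $S(p)\le\sum_vp_v\,\mathbb Ee^{-\sigma\xi_v}=e^{\sigma^2/2}$. This proves the bounds on $\|G(p)\|_1$.

In the same way, on the simplex,
$$|\partial_vS(p)|=\mathbb E\Big[e^{\sigma\xi_v}\Big(\sum_up_ue^{\sigma\xi_u}\Big)^{-2}\Big]\le\sum_up_u\,\mathbb Ee^{\sigma\xi_v-2\sigma\xi_u}\le e^{5\sigma^2/2}.$$
Hence $|G_u(p)-G_u(p')|\le(1+e^{2\sigma^2})\|p-p'\|_1$.

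**Analytic extension.** Write $\Phi(z)=G_u(\operatorname{softmax}z)$. We show that $\Phi$ is holomorphic on a neighborhood of $\{x+iy:x,y\in\mathbb R^V,\ \|y\|_\infty\le\rho\}$, and that $|\Phi|\le2^d$ on that set.

If $\rho=1$, then $\Phi(z)=e^{z_u}/\sum_ve^{z_v}$. The denominator has real part at least $\cos(1)\sum_ve^{x_v}$, so $|\Phi|\le1/\cos1<2$.

Otherwise $\sigma^2=d$ and $\rho=d/\sqrt V$. Let $\phi_\sigma$ be the density of $N(0,\sigma^2I_V)$. Then
$$\Phi(z)=e^{-\sigma^2/2}\,e^{z_u}\int_{\mathbb R^V}\frac{\phi_\sigma(r-z)}{\sum_ve^{r_v}}\,dr.$$
The integral converges locally uniformly for complex $z$, so $\Phi$ is entire. Since $|\phi_\sigma(r-x-iy)|=\phi_\sigma(r-x)\,e^{\|y\|_2^2/2\sigma^2}$,
$$|\Phi(x+iy)|\le e^{V\rho^2/2\sigma^2}\,\Phi(x)\le e^{d/2}\le2^d.$$

**Part 2.** Center the logits and fix a cut $s$. The rows $X_h=(z_v(hf))_{f,v}$, for $h\in\Sigma^s$, span a space $E$ of dimension at most $d$, and $\|X_h\|_\infty\le\alpha$.

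Choose a maximal set of rows that is $(\rho/32)$-separated in the sup norm. Comparing volumes in $E$ shows that it has at most $(1+64\alpha/\rho)^d$ members. Assign each row to a member $X^0$ within distance $\rho/32$, and write $X_h=X^0+\Delta_h$.

For a suffix $f\in\Sigma^{m-s}$, consider
$$\zeta\longmapsto\Phi\big(X^0(f,\cdot)+\zeta\,\Delta_h(f,\cdot)\big).$$
This function is holomorphic and bounded by $2^d$ on $|\zeta|\le32$. By Cauchy's estimate, its $j$-th Taylor coefficient has modulus at most $2^d32^{-j}$. Keeping the terms with $j<t$ approximates its value at $\zeta=1$ within $2^{d+1}32^{-t}\le2A\,32^{-t}$.

The retained sum is a real polynomial of degree less than $t$ in the coordinates of $\Delta_h$ in a basis of $E$. Its coefficients depend only on $X^0$ and $f$. There are at most $\binom{d+t-1}{d}\le2^{d+t}$ monomials, so the approximating rows assigned to one $X^0$ have rank at most $2^{d+t}$. The total rank is at most $(1+64\alpha/\rho)^d\,2^{d+t}\le A2^t$. ∎

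### A.5 Proof of Theorem 6

Both bounds follow from one procedure, applied to different features.

**The procedure.** We use a table of estimates $g_u(h)\in[-1,1]$, one for each token and prefix. The entries for $h$ are computed with fresh randomness when first needed, and then stored. We may therefore regard the whole table as drawn in advance.

There are fewer than $V^T$ prefixes. We make the entries for each prefix meet the accuracy specified below except with probability $\varepsilon V^{-T}/3$. This costs only a polynomial factor, and the whole table is then accurate except with probability $\varepsilon/3$.

For each $1\le m<T$ and each $u$, apply Lemma 7 to $g_u$ on $\Sigma^m$ with $\delta=\varepsilon/(3VT)$. Take $\mu$ to be the law of the teacher's first $m$ tokens, sampled by fresh API calls. For the empty prefix, use the table directly.

We will convert the predictions into a conditional $\hat p(\cdot\mid h)$. It will be within $\varepsilon/(3T)$ of $p(\cdot\mid h)$ whenever the table is accurate and all $V$ predictions at $h$ are within $\gamma$ of the table. Let $\hat P$ be the resulting autoregressive law. Coupling step by step gives
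$$\mathrm{TV}(P,\hat P)\le\sum_{m<T}\mathbb E_{h\sim P_{1:m}}\mathrm{TV}\big(p(\cdot\mid h),\hat p(\cdot\mid h)\big).$$
Consequently,
$$\mathbb E\,\mathrm{TV}(P,\hat P)\le\frac\varepsilon3+T\Big(\frac{\varepsilon}{3T}+V\delta\Big)=\varepsilon.$$
Rounding in the final sampler is absorbed by halving $\varepsilon$.

**The exponent $d\log(2+\alpha/\rho)$.** Put $\gamma=\varepsilon e^{-\sigma^2}/(6VT)$. Let $t$ be the least integer with
$$2^t\ge768\,T^2V^2A^5/\gamma^2.$$
The table estimates $G_u(p(\cdot\mid h))$ within $32^{-t}\le\gamma$.

To compute an entry, form the empirical law $\tilde p$ of repeated samples at $h$. Then evaluate $S(\tilde p)$ by Monte Carlo with a median of means; the integrand has second moment at most $e^{2\sigma^2}$. By Lemma 8(1), the required accuracy takes time $\mathrm{poly}(2^t,e^{\sigma^2},V,T,1/\varepsilon)$.

By Lemma 8(2), an accurate table has $\eta$-rank at most $R=A2^t$, where $\eta=3A\,32^{-t}$. The choice of $t$ gives
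$$3A\,32^{-t}\le\frac{\gamma^2}{256\,T^2V^2A^4\,16^t}=\Big(\frac{\gamma}{16TVR^2}\Big)^2,$$
so (2) holds.

Replace negative predictions by zero and normalize, using the uniform law if all are zero. When the predictions are accurate, the unnormalized vector is within $2V\gamma$ of $G(p)$ in $\ell_1$. Therefore
$$\mathrm{TV}(p,\hat p)\le\frac{2V\gamma}{\|G(p)\|_1}\le\frac{\varepsilon}{3T}.$$
Since $e^{\sigma^2}\le e^d\le A^2$, the total time is $\mathrm{poly}(A,V,T,1/\varepsilon)$. Finally, $\log A=O(d\log(2+\alpha/\rho))$.

**The exponent $\alpha$, and full logits.** Put $\gamma=\varepsilon/(6\alpha T)$. The table now estimates the centered logits, divided by $\alpha$, within $\eta=(\gamma/(16TVd^2))^2$. It has $\eta$-rank at most $d$, so (2) holds.

Multiply the predictions by $\alpha$ and apply softmax. Accurate predictions give logits within $2\alpha\gamma$ of the truth in sup norm. Softmax is 1-Lipschitz from the sup norm to total variation, so the error is at most $\varepsilon/(3T)$.

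Every token has probability at least $e^{-\alpha}/V$. The table entries can therefore be computed from $\mathrm{poly}(e^\alpha,V,T,1/\eta)$ samples. If $K\ge V-1$, they can instead be computed from one response with $O(\alpha+\log(V/\eta))$ bits per log-probability.

Running the faster of the two procedures proves the theorem. ∎
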